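\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\md}{\operatorname{md}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\lo}{{\lfloor d/2\rfloor}}
\newcommand{\hi}{{\lceil d/2\rceil}}

\title{The Capacity of ReLU Networks of Arbitrary Width\\ through Distances in the ReLU Transition Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ReLU Transition Graph (RTG) records which linear regions of a network are one neuron flip apart. It was introduced with the proposal that its diameter bounds the VC dimension. We determine the true relation. For fixed input dimension $d\ge4$ and $L$ hidden layers, the networks of arbitrary width and arbitrary weights whose RTG has diameter at most $D$ have VC dimension
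\[
\Theta\big(D^{\,d(L-1)+1}\log D\big),
\]
and their largest number of regions is $\Theta(D^{dL})$. For $d=2,3$ the same holds up to the logarithm. We also find the dependence on depth, which changes form when $L$ exceeds $D$. Next we assume only that two random inputs are at distance at most $D$ on average. For log-concave inputs, the largest possible RTG entropy is then $dL\log(1+D/L)+O(L)$. For uniform inputs on a cube, and with $p=d(L-1)+1$, the network can be pruned to $\widetilde O((D/\varepsilon)^p)$ nonlinear neurons while changing its output on at most an $\varepsilon$ fraction of inputs. The minimax classification error from $m$ samples is $\widetilde\Theta((D^p/m)^{1/(p+1)})$. Explicit networks show that all these exponents are optimal.
\end{abstract}

\section{Introduction}

Classical bounds on the capacity of a ReLU network charge for its parameters~\cite{bhlm} or for the size of its weights~\cite{neyshabur,golowich}. Dhayalkar~\cite{rtg} proposed a geometric alternative. Form the graph $G$ whose nodes are the linear regions and whose edges are single neuron flips, called the \textbf{ReLU Transition Graph} (RTG), and read capacity and compressibility from $G$. The central assertion of~\cite{rtg} is that the VC dimension is at most $\diam(G)$.

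That inequality is false, as we show, but it raises a basic question. \emph{Can distances in the RTG control a network when nothing is assumed about its width or its weights?} It is not obvious that any finite bound exists. Degrees in an RTG can be arbitrarily large, so counting the nodes in a ball gives nothing. The known bounds on the number of regions in terms of the diameter all involve the number of neurons~\cite{rtg,gaines}.

We answer the question in three steps. First, we show that diameter, depth and input dimension alone bound the number of regions and the VC dimension (Theorems~1 and~2). Each layer multiplies these quantities by a factor of order
\begin{equation}\label{eq:lambda}
\Lambda=D^{\lo}\Big(1+\frac DL\Big)^{\hi}.
\end{equation}
At fixed depth $\Lambda$ has order $D^d$, so the diameter takes the place of the width in the classical region count. When $L\ge D$ it has order $D^{\lo}$, the largest number of vertices of a polytope with $D$ facets.

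Second, we replace the diameter by the mean distance between two random inputs. This hypothesis no longer restricts what the network does on rare inputs. It still bounds the RTG entropy, guarantees pruning to a size independent of the width, and determines the rate of learning (Theorems~3--5).

Third, we build two families of fully connected networks that attain these bounds (Lemmas~4 and~5). The difficulty is to create many regions while keeping short routes between all of them.

\section{Related Work}

\paragraph{The Graph of Linear Regions:}
Our starting point is~\cite{rtg} and its sequel~\cite{rtg2}. We use their definitions but none of their results. The closest theorem is due to Gaines and Bi~\cite{gaines}. For generic networks of width $n$ with $N$ neurons, they prove $\diam(G)\le(n+1)^L$ and $\diam(G)=\Omega(\log|V|/\log N)$. Since $|V|\le(N+1)^{dL}$, their lower bound stays bounded when $d$ and $L$ are fixed. Theorem~1 gives $\diam(G)=\Omega(|V|^{1/(dL)})$, which is optimal in that regime.

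\paragraph{Region Counts and VC Dimension:}
For fixed $d$ and $L$, the largest number of regions at width $n$ has order $n^{dL}$~\cite{montufar,raghu,serra}. A network with $W$ parameters has VC dimension $O(WL\log W)$~\cite{bhlm}. These results concern one architecture, whereas our classes contain networks of every width.

\paragraph{Sparse Activations:}
Trained networks often activate few neurons per input~\cite{lazy}. Awasthi et al.~\cite{awasthi} and Li et al.~\cite{li} bound the complexity of such networks when there is one hidden layer and the weights are bounded. Muthukumar and Sulam~\cite{muthu} give weight-dependent bounds for deep networks. Our upper bounds apply to sparsely activated networks of any depth and involve neither width nor weights. In exchange they are exponential in $d$, which we show to be unavoidable.

\paragraph{Pruning and Compression:}
Serra et al.~\cite{lossless} compress networks by finding neurons that never change state, and Hu et al.~\cite{hu} remove neurons that rarely fire. Theorems~1 and~4 bound the number of nonlinear neurons that survive procedures of these kinds. Wang et al.~\cite{wang} study width-independent compression in an analytic setting.

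\paragraph{Tools from Discrete Geometry:}
We use the sampling argument of Clarkson and Shor~\cite{cs}, the upper bound theorem and its extremal moment curve~\cite{mcmullen}, Macbeath regions as in B\'ar\'any and Larman~\cite{bl}, and halfspace depth, which is studied for log-concave measures in~\cite{bgp}. These tools concern a single arrangement or convex body. Our contribution is to propagate them through the layers of a network, and to realize the extremal cases with small graph distances.

\section{Preliminaries and Definitions}

A network $f$ is fully connected, with $d\ge2$ inputs, $L\ge1$ hidden ReLU layers of arbitrary finite widths, and one affine output. Its domain $\Omega$ is either $\R^d$ or $Q=[0,1]^d$. The letters $c,C$ denote positive constants that depend only on $d$, while $c_L,C_L$ may also depend on $L$. Their values may change from line to line. Throughout, $D\ge1$ is an integer, $\Lambda$ is given by~\eqref{eq:lambda}, and
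\[
p=d(L-1)+1 .
\]
A \emph{dissection} of a polytope is a finite family of $d$-simplices with disjoint interiors whose union is the polytope.

\subsection{Definition 1: Patterns, Regions and the RTG}
Let $z_i(x)$ be the pre-activation of hidden neuron $i$. The \emph{pattern} of $x$ is $a(x)=(\mathbf 1[z_i(x)>0])_i$. The points of $\Omega$ with a given pattern form a convex set, called a \emph{region} if its interior is nonempty. The RTG $G=(V,E)$ has the regions as nodes. Two regions are adjacent if their closures share a $(d-1)$-dimensional face and their patterns differ in exactly one entry. Distances between different components are infinite.

Both adjacency conditions are used in~\cite{rtg}. For almost all biases the first implies the second (Appendix~A.8). The only property of $G$ that our upper bounds need is that graph distance is at least the Hamming distance between patterns. All our theorems therefore hold as well for the graph that joins every two regions at Hamming distance one.

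\subsection{Definition 2: Mean Distance and Entropy}
Let $X,X'$ be independent inputs whose common law $\mu$ has a density on $\Omega$. The \emph{mean distance} $\md_\mu(G)$ is the expected distance in $G$ between their regions. The \emph{RTG entropy} $\mathcal H_\mu(G)$ is the Shannon entropy of $a(X)$. For uniform $\mu$ it is the entropy defined in~\cite{rtg}.

\subsection{Definition 3: Flipped Neurons and Pruning}
Fix a binary \emph{base pattern} $a^*$. Put $u_i=z_i$ if $a_i^*=0$ and $u_i=-z_i$ if $a_i^*=1$, so that
\begin{equation}\label{eq:split}
\relu(z_i)=a_i^*z_i+\relu(u_i).
\end{equation}
Neuron $i$ is \emph{flipped} at $x$ if $u_i(x)>0$. Let $t(x)$ count the neurons flipped at $x$. It is at most the Hamming distance from $a(x)$ to $a^*$.

When $\diam(G)\le D$ is assumed, we take for $a^*$ the pattern of any region. Flipping is an open condition and the regions are dense, so
\begin{equation}\label{eq:worst}
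t(x)\le D\quad\text{for every }x\in\Omega .
\end{equation}
When $\md_\mu(G)\le D$ is assumed, we take for $a_i^*$ the more likely state of neuron $i$. With $q_i=\Pr(z_i(X)>0)$ this gives
\begin{equation}\label{eq:avg}
\E\,t(X)\le\sum_i\min(q_i,1-q_i)\le\sum_i2q_i(1-q_i)\le D .
\end{equation}
Every upper bound below uses only~\eqref{eq:worst} or~\eqref{eq:avg}. Taking $a^*=0$, the bounds also cover networks with at most $D$ active neurons on every input, or on average.

For a set $K$ of neurons, the \emph{pruned network} $f_K$ replaces the activation of every neuron $i\notin K$ by $z\mapsto a_i^*z$. Such a neuron is deleted or made linear. By~\eqref{eq:split} and induction on layers, $f_K(x)=f(x)$ whenever $K$ contains all neurons flipped at $x$.

\subsection{Definition 4: Patchwork Functions}
A function in $\mathcal P(T,n)$ is given by a list of $T$ polytopes, each an intersection of at most $2d+2$ closed halfspaces. Each polytope carries a formula $A_0+\sum_{j=1}^n\pm\relu(A_j)$ with affine $A_j$. At a point $x$, the function uses the formula of the first polytope containing $x$. It is zero if there is none.

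\section{Theoretical Framework}

Theorems~1 and~2 concern the diameter and hold for both choices of $\Omega$. Theorems~3--5 concern the mean distance.

\subsection{Theorem 1: Diameter Determines the Largest RTG Size}
\emph{If $\diam(G)\le D$, then
\[
|V|\le C^L\Lambda^L,
\]
and at most $C^L\Lambda^{L-1}D$ neurons are flipped anywhere in $\Omega$. For all $D\ge48d$ and $L\ge1$, some network with $\diam(G)\le D$ attains both bounds with $c$ in place of $C$.} The proof is in Appendix~A.1.

Thus the largest value of $|V|^{1/L}$ is $\Theta(\Lambda)$, uniformly in $D$ and $L$. Since $\Lambda\le(2D)^d$, every RTG with at least two nodes has $\diam(G)\ge c|V|^{1/(dL)}$. The second bound is a lossless compression statement, because all other neurons can be pruned without changing $f$.

\subsection{Lemma 1: Local Narrowness Lemma}
\emph{Suppose $\diam(G)\le D$ and $0\le\ell\le L$. Every cube in $\Omega$ has a dissection into at most $C^L\Lambda^\ell$ simplices such that the pattern of the first $\ell$ layers is constant on the interior of each. If $\ell<L$, at most $(d+1)D$ neurons of layer $\ell+1$ are flipped anywhere on a given simplex.} The proof is in Appendix~A.1.

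The width disappears because an affine function that is positive somewhere on a simplex is positive at a vertex. We therefore track simplices, since a region may have very many vertices. The two exponents in $\Lambda$ arise because all layers share one budget of $D$ flips.

\subsection{Theorem 2: Diameter Determines the VC Dimension}
\emph{Let $\mathcal F_{L,D}$ consist of the classifiers $\mathbf 1[f>0]$, where $f$ ranges over all networks with $L$ hidden layers and $\diam(G)\le D$. Let $D\ge48d$ and $L\ge1$. For $d\ge4$,
\[
c^L\Lambda^{L-1}D\log D\ \le\ \VC(\mathcal F_{L,D})\ \le\ C^L\Lambda^{L-1}D\log D .
\]
The upper bound holds for every $d\ge2$. For every $d\ge2$ there are also fixed hidden layers with $\diam(G)\le D$ for which the output layer alone shatters at least $c^L\Lambda^{L-1}D$ points.} The proof is in Appendix~A.2.

At fixed depth the order is $D^p\log D$. By the standard VC inequality, all networks of diameter at most $D$ have generalization gap $O(\sqrt{D^p\log D/m})$ with high probability on $m$ samples. This holds for every distribution and however many parameters the networks have.

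The last assertion refutes the inequality $\VC\le\diam(G)$ of~\cite[Theorem~3]{rtg}, even for a class whose members all have the same graph. With two hidden layers, such a class can have VC dimension of order $D^{d+1}$.

\subsection{Lemma 2: Halfspace Depth Lemma}
\emph{Let $\nu$ have a log-concave density on $\R^d$. Let $\dep_\nu(x)$ be the infimum of $\nu(H)$ over open halfspaces $H\ni x$. For all $\eta>0$,
\[
\nu\{x:\dep_\nu(x)<\eta\}\le C\eta^{1/(2d+2)} .
\]}
Estimates of this kind are standard~\cite{bl,bgp}, and Appendix~A.3 gives a short proof. Conditioning on the pattern of earlier layers preserves log-concavity, so the lemma applies afresh at every layer.

\subsection{Theorem 3: Mean Distance Determines the Largest Entropy}
\emph{If $\mu$ is log-concave and $\md_\mu(G)\le D$, then
\[
\mathcal H_\mu(G)\le dL\log(1+D/L)+CL .
\]
For the uniform law on $\Omega=Q$ and all $D,L\ge1$, some network with $\diam(G)\le D$ has $\mathcal H_\mu(G)\ge dL\log(1+D/L)-CL$.} The proof is in Appendix~A.4.

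The effective number of regions, $e^{\mathcal H}$, therefore grows by a factor of order at most $(1+D/L)^d$ per layer. For deep networks this is much smaller than the factor $\Lambda$ that governs the total number.

\subsection{Lemma 3: Local Narrowness on Average}
\emph{Let $\mu$ be uniform on $\Omega=Q$, let $\md_\mu(G)\le D$, and let $0<\varepsilon<1$. Put $N=C_L(D/\varepsilon)^p\log^d(2/\varepsilon)$. There is a set $A\subseteq Q$ of volume at least $1-\varepsilon$ such that at most $N$ neurons are flipped anywhere on $A$. Moreover, $f$ agrees on $A$ with a function in $\mathcal P(T,n)$, where $Tn\le N$ and $T,n$ depend only on $d,L,D,\varepsilon$.} The proof is in Appendix~A.5.

An average bound gives no information at the vertices of a simplex. We replace the vertices by centrally symmetric neighborhoods, of which any halfspace containing the center covers at least half.

\subsection{Theorem 4: Mean Distance Enables Width-Free Compression}
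\emph{Let $\mu$ be log-concave, let $\md_\mu(G)\le D$, and let $0<\varepsilon<1$.}
\begin{enumerate}
\item[(a)] \emph{There is a set $K$ of at most $N$ neurons with $\mu\{f_K\ne f\}\le\varepsilon$, where $N=C_L(D/\varepsilon^{2d+3})^p$. For the uniform law on $\Omega=Q$ one can take
\[
N=C_L(D/\varepsilon)^p\log^d(2/\varepsilon).
\]}
\item[(b)] \emph{For the uniform law and $\varepsilon\le c_L$, some such network requires $|K|\ge c_L(D/\varepsilon)^p$.}
\item[(c)] \emph{Let $K'$ consist of the neurons flipped with probability at least $\varepsilon/N$. Then $|K'|\le DN/\varepsilon$ and $\mu\{f_{K'}\ne f\}\le2\varepsilon$.}
\end{enumerate}
The proof is in Appendix~A.6.

No retraining is needed, and the outputs agree exactly outside the exceptional set. Part~(c) shows that pruning by activation frequency already reaches a size independent of the original width.

\subsection{Theorem 5: Mean Distance Determines the Learning Rate}
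\emph{Let $\mu$ be uniform on $\Omega=Q$. A learner receives $m$ independent inputs labeled by $\mathbf 1[f>0]$, where $f$ is an unknown network with $L$ hidden layers and $\md_\mu(G)\le D$. Let $\mathcal R_m$ be the minimax expected probability of misclassifying a new input. For $m\ge D^p$,
\[
c_L\Big(\frac{D^p}{m}\Big)^{\frac1{p+1}}\le\mathcal R_m\le C_L\Big(\frac{D^p\log^{d+1}(2m)}{m}\Big)^{\frac1{p+1}} .
\]}
The proof is in Appendix~A.7.

Up to logarithms, error $\varepsilon$ thus requires $(D/\varepsilon)^p/\varepsilon$ samples. The hardest networks spend their whole budget on an $\varepsilon$ fraction of the inputs, where they have diameter of order $D/\varepsilon$.

\section{Extremal Networks}

Two constructions supply all the lower bounds.

\subsection{Lemma 4: Nested Corners}
\emph{Let $D\ge48d$, $L\ge1$ and $n=\lfloor D/4\rfloor$. Let $v_d(k)$ be the VC dimension of networks on $\R^d$ with one hidden layer of $k$ neurons. There is an integer $s\ge\max(c\Lambda,6^{\lo})$ with the following properties, for either choice of $\Omega$.}
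\begin{enumerate}
\item[(a)] \emph{Some network with $\diam(G)\le D$ has at least $s^L$ regions, and at least $ns^{L-1}$ neurons whose pre-activations take both signs.}
\item[(b)] $\VC(\mathcal F_{L,D})\ge s^{L-1}v_d(n-d-1)$.
\item[(c)] \emph{For some fixed hidden layers with $\diam(G)\le D$, the output layer shatters $ns^{L-1}$ points.}
\end{enumerate}
The proof is in Appendix~A.9.

Each layer plants a tiny hyperplane arrangement beside each of many vertices made by the previous layer. Old paths avoid the new arrangements, so old distances do not grow. We continue only from vertices within about $D/L$ flips of the surrounding region. Attaching neurons to single vertices is reminiscent of the indexing example in~\cite{awasthi}.

\subsection{Lemma 5: Nested Boxes}
\emph{Let $\mu$ be uniform on $\Omega=Q$. There is $C_0\ge2$, depending only on $d$, such that the following hold for all $n,L\ge1$ and $0<\tau\le1$.}
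\begin{enumerate}
\item[(a)] \emph{Some network has $\diam(G)\le C_0Ln$ and $\mathcal H_\mu(G)\ge dL\log n-1$.}
\item[(b)] \emph{There are hidden layers with $\md_\mu(G)\le C_0Ln\tau$, and $n^p$ disjoint sets called slabs, such that the output layer can give each slab either label independently. Every slab has volume between $c\tau n^{-p}$ and $\tau n^{-p}$.}
\item[(c)] \emph{If $C_0\tau<1/2$, the output weights in (b) can be chosen so that $\mu\{f_K\ne f\}\ge c\tau$ whenever $|K|\le n^p/2$.}
\end{enumerate}
The proof is in Appendix~A.10.

Here the regions must carry volume, so each layer nearly fills each box with smaller boxes. The thin corridors between them provide the short paths.

\section{Conclusion}

Distances in the RTG control capacity with no assumption on width or weights. At fixed depth, the exponent $dL$ governs the number of regions and their entropy. The exponent $d(L-1)+1$ governs VC dimension, pruning and learning. The results also show the limits of this approach. By Lemma~4, two hidden layers and diameter $48d$ already allow VC dimension $6^{\lo}$, so the diameter alone cannot explain generalization in high dimension.

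\section{Limitations}

The dependence of the constants on $d$ is not optimized. Logarithmic gaps remain in Theorems~4 and~5, and in Theorem~2 for $d=2,3$. We do not claim that the power of $\varepsilon$ for general log-concave inputs is optimal. The upper bounds do not cover the convention in which a simultaneous flip of many neurons counts as one edge, although this matters only for a null set of biases. The learner in Theorem~5 is not claimed to be efficient. We report no experiments and do not address when training produces small distances.

\appendix
\section{Appendix}

The proofs of Lemmas~4 and~5, in A.8--A.10, do not depend on A.1--A.7.

\subsection*{A.1 Proofs of Lemma 1 and Theorem 1: Local Narrowness and RTG Size}

\paragraph{One layer.}
Let $S$ be a $d$-simplex and let $u_1,\dots,u_n$ be affine functions, none identically zero. We claim that $S$ has a dissection with two properties. Each $u_i$ has a constant nonzero sign on the interior of each simplex. Moreover, if the \emph{weight} of a simplex is the number of positive signs, then for every $k\ge0$ the number of simplices of weight at most $k$ is at most
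\begin{equation}\label{eq:cs}
C(n+k+1)^{\lo}(k+1)^{\hi}.
\end{equation}

First assume general position: the hyperplanes $\{u_i=0\}$ and facet hyperplanes that pass through any given point of $S$ have independent normals. The cells into which $S$ is cut are then simple polytopes. The barycentric subdivision of a cell has $d!$ simplices per vertex, and a vertex lies in at most $2^d$ cells. It therefore suffices to bound the number $M$ of vertices at which at most $k$ functions are positive.

We follow~\cite{cs}. Sample each function independently with probability $q=1/(k+2)$, and let $J$ be the number sampled. Let $P$ be the part of $S$ where all sampled functions are nonpositive. Each of the $M$ vertices is a vertex of $P$ with probability at least $q^d(1-q)^k\ge q^d/e$. By the upper bound theorem~\cite{mcmullen}, a polytope in $\R^d$ defined by $J+d+1$ inequalities has at most $C(1+J)^{\lo}$ vertices. Hence
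\[
Mq^d/e\le C\,\E(1+J)^{\lo}\le C(1+nq)^{\lo},
\]
which gives~\eqref{eq:cs}.

For arbitrary $u_i$, add generic constants that tend to zero. Pass to a subsequence along which the number of simplices and their sign vectors are constant and their vertices converge. The limit simplices cover $S$ and their volumes sum to $\vol S$, so the nondegenerate ones form a dissection. The sign conditions hold weakly in the limit. They hold strictly on interiors because no $u_i$ is identically zero. This proves the claim.

\paragraph{All layers.}
Start from a dissection of the cube into $d!$ simplices, said to have level $0$. Suppose the first $\ell$ layers have constant pattern on the interior of a level-$\ell$ simplex $S$. The functions $u_i$ of layer $\ell+1$ are then affine on $S$. Each one that is positive somewhere on $S$ is positive at a vertex of $S$. By~\eqref{eq:worst} there are at most $(d+1)D$ such functions. Apply the claim to them, and call the resulting simplices the children of $S$. Every other $u_i$ of this layer is either identically zero on $S$ or negative on its interior. So layer $\ell+1$ has constant pattern on the interior of each child.

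Put $k_0=1+D/L\le2D$, and let $k(S')$ be the weight of a child $S'$. Grouping children by $j=\lfloor k(S')/k_0\rfloor$ and using~\eqref{eq:cs},
\[
\sum_{S'\text{ child of }S}e^{-k(S')/k_0}\le C\sum_{j\ge0}e^{-j}(j+1)^dD^{\lo}k_0^{\hi}\le C\Lambda .
\]
Let $w(S)$ be the sum of the weights of $S$ and its ancestors of positive level. By induction, the sum of $e^{-w(S)/k_0}$ over level-$\ell$ simplices is at most $d!(C\Lambda)^\ell$. At an interior point of $S$ at least $w(S)$ neurons are flipped, so $w(S)\le D\le Lk_0$. Each term is thus at least $e^{-L}$, and there are at most $e^Ld!(C\Lambda)^\ell$ simplices. This proves Lemma~1.

\paragraph{Theorem 1.}
Choose a cube in $\Omega$ whose interior meets the interior of every region, and in which every neuron that is ever flipped is flipped. Lemma~1 with $\ell=L$ bounds $|V|$. The number of flipped neurons is at most $\sum_{\ell<L}(d+1)D\,C^L\Lambda^\ell$, which has the stated form because $\Lambda\ge1$. Lemma~4(a) gives sharpness. \hfill$\square$

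\subsection*{A.2 Proof of Theorem 2: VC Dimension}

We first show that, for $T,n\ge1$, the classifiers $\mathbf 1[g>0]$ with $g\in\mathcal P(T,n)$ produce at most
\begin{equation}\label{eq:growth}
(m+1)^{CTn}
\end{equation}
labelings of any $m\ge1$ points. By Sauer's lemma, a halfspace has at most $(m+1)^{d+1}$ possible traces on the points. Fix the traces of the halfspaces defining the polytopes, the traces of the $Tn$ halfspaces $\{A_j>0\}$, and the $Tn$ signs. There are at most $(m+1)^{CTn}$ choices. The $m$ values of $g$ are now linear forms in the $P=T(n+1)(d+1)$ coefficients of the $A_j$. By Sauer's lemma again they give at most $(m+1)^P$ labelings. This proves~\eqref{eq:growth}.

Suppose $\mathcal F_{L,D}$ shatters $m$ points, and take a cube in $\Omega$ containing them. By~\eqref{eq:split} and Lemma~1 with $\ell=L-1$, every network in the class agrees on this cube with a function in $\mathcal P(T,n)$, where $T=\lceil C^L\Lambda^{L-1}\rceil$ and $n=(d+1)D$. So $2^m\le(m+1)^{CTn}$, and $m\le CTn\log(2Tn)$. Since $\log(2Tn)\le CL\log D$, the upper bound follows.

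For $d\ge4$ it is known that $v_d(k)\ge ck\log k$; see~\cite[Lemma~3.8(iii)]{dhp} and~\cite{ckm}. Lemma~4(b) now gives the lower bound, and Lemma~4(c) gives the last assertion. \hfill$\square$

\subsection*{A.3 Proof of Lemma 2: Halfspace Depth}

The statement is affinely invariant, so let $\nu$ have mean zero and identity covariance. We use the standard bounds on its density $\psi$~\cite{lv,ks}. There are $c_1\le1/2$ and $C_1$, depending only on $d$, such that $\psi\ge c_1$ on the ball $B(0,c_1)$ and $\psi(x)\le C_1e^{-c_1|x|}$ everywhere.

For $0<\delta<c_1$ let $F=\{\psi\ge\delta\}$. This set is convex and contains $B(0,c_1)$. Also $\nu(\R^d\setminus F)\le\int\sqrt{\delta\psi}\le C\sqrt\delta$. Log-concavity gives
\[
\psi((1-\delta)y)\ge\psi(y)^{1-\delta}\psi(0)^\delta\ge(c_1/C_1)^\delta\psi(y).
\]
Therefore $\nu((1-\delta)F)\ge(1-\delta)^d(c_1/C_1)^\delta\nu(F)\ge1-C\sqrt\delta$.

If $x\in(1-\delta)F$, then $B(x,c_1\delta)\subseteq F$. A halfspace containing $x$ covers at least half of this ball, so $\dep_\nu(x)\ge c\delta^{d+1}$. This proves the lemma for small $\eta$. Enlarging $C$ covers the remaining values. \hfill$\square$

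\subsection*{A.4 Proof of Theorem 3: Entropy}

Fix a layer $\ell$ and a pattern of the earlier layers that has positive probability. The inputs with this pattern form a convex set, which we call a \emph{cell}. The conditional law $\nu$ on the cell is log-concave, and the functions $u_i$ of layer $\ell$ are affine there. Almost surely, the set of flipped neurons determines the pattern of the layer. Let $\kappa_\ell$ be the conditional expectation of the number of flipped neurons in layer $\ell$. We use the following observation.

\begin{quote}
$(*)$ A neuron flipped at a point with $\dep_\nu\ge\eta$ has $\nu\{u_i>0\}\ge\eta$. There are at most $\kappa_\ell/\eta$ such neurons. Since $n$ hyperplanes create at most $(1+n)^d$ open cells, the points with $\dep_\nu\ge\eta$ show at most $(1+\kappa_\ell/\eta)^d$ patterns of layer $\ell$, outside a null set.
\end{quote}

Let $r=\lceil\log_2(1/\dep_\nu(X))\rceil$. By Lemma~2 we have $\E_\nu r\le C$. As $r$ is a nonnegative integer, its entropy is also at most $C$. Reveal $r$ and apply $(*)$ with $\eta=2^{-r}$. The entropy of layer $\ell$ under $\nu$ is at most
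\[
C+d\,\E_\nu\log(1+2^r\kappa_\ell)\le C+d\log(1+\kappa_\ell).
\]
Now regard $\kappa_\ell$ as a function of the random cell. By~\eqref{eq:avg}, $\sum_\ell\E\kappa_\ell\le D$. The chain rule and Jensen's inequality give the upper bound.

If $D\ge C_0L$, the lower bound follows from Lemma~5(a) with $n=\lfloor D/(C_0L)\rfloor$. Otherwise the claimed bound is negative for large $C$, and a network with one region suffices. \hfill$\square$

\subsection*{A.5 Proof of Lemma 3: Local Narrowness on Average}

\paragraph{Pieces of a simplex.}
Let $S$ be a simplex with barycentric coordinates $\lambda_0,\dots,\lambda_d$. For nonnegative integers $j_0,\dots,j_d$ consider
\[
B=\{x:2^{-j_i-1}\le\lambda_i(x)\le2^{-j_i}\text{ for all }i\}.
\]
Call such a set a \emph{piece} of \emph{rank} $\max_ij_i$ if it has nonempty interior. The pieces tile $S$ up to a null set, and they have three properties.
\begin{enumerate}
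\item[(P1)] At most $C(r+1)^d$ pieces have rank at most $r$.
\item[(P2)] The pieces of rank at least $r$ have total volume at most $C2^{-r}\vol S$.
\item[(P3)] For affine $u$, the pieces that meet $H=\{u>0\}$ have total volume at most $C\vol(H\cap S)$.
\end{enumerate}
For (P1), some $\lambda_i$ is at least $1/(d+1)$, so one of the $j_i$ is bounded. For (P2), some $\lambda_i$ is at most $2^{-r}$ on such a piece.

For (P3), choose $x\in B\cap H$ and put
\[
M_B=\{y:|\lambda_i(y)-\lambda_i(x)|\le\lambda_i(x)/2\text{ for all }i\}\subseteq S .
\]
This set is symmetric about $x$, so $H$ covers at least half of it. It contains $(x+B)/2$, so $\vol B\le2^{d+1}\vol(M_B\cap H)$. If $y\in M_B$, then $\frac14\le2^{j_i}\lambda_i(y)\le\frac32$ for all $i$. Hence a point lies in at most $3^{d+1}$ of the sets $M_B$. Summing over $B$ proves (P3).

\paragraph{The tree of pieces.}
Dissect $Q$ into $d!$ simplices of level $0$. Split each simplex of level $\ell-1$ into its pieces, said to have level $\ell$. For such a piece $B$, let $n(B)$ count the neurons of layer $\ell$ that are flipped somewhere on $B$. Triangulate $B$ into at most $C$ simplices, and apply the claim in A.1 to these neurons on each. This gives at most $C(1+n(B))^d$ simplices of level $\ell$, and the next layer's pre-activations are affine on each of them.

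Almost every $X$ determines a chain of pieces $B_1\supseteq\dots\supseteq B_L$. Let $r_\ell$ be the rank of $B_\ell$ and let $n_\ell=n(B_\ell)$. Summing (P3) over neurons and simplices gives
\[
\E\,n_\ell\le C\,\E\,t(X)\le CD .
\]
The level-$\ell$ simplex containing $X$ determines $n_\ell$, and $X$ is conditionally uniform on it. By (P2), the conditional expectation of $2^{r_{\ell+1}/2}$ is at most $C$.

Put $n_*=\lceil C_LD/\varepsilon\rceil$. Call a chain \emph{good} if
\[
2^{r_1/2}\le C_L/\varepsilon,\qquad(1+n_\ell)2^{r_{\ell+1}/2}\le n_*\quad(1\le\ell<L),\qquad1+n_L\le n_* .
\]
For large enough $C_L$, Markov's inequality shows that the chain of $X$ is good with probability at least $1-\varepsilon$. Let $A$ be the union of the last pieces of the good chains.

\paragraph{Counting.}
Call a piece good if it belongs to a good chain. By (P1) there are at most $C_L\log^d(2/\varepsilon)$ good pieces of level $1$. The number of good pieces of the next level inside a good piece $B$ is at most
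\[
C(1+n(B))^d\Big(1+2\log_2\frac{n_*}{1+n(B)}\Big)^d\le Cn_*^d,
\]
because $(1+2\log_2y)/y$ is bounded for $y\ge1$. So the total number of good pieces is at most
\[
T=\lceil C_Ln_*^{d(L-1)}\log^d(2/\varepsilon)\rceil .
\]
Each has $n(B)\le n_*$, so at most $Tn_*$ neurons are flipped on $A$. By~\eqref{eq:split}, $f$ agrees on $A$ with a function in $\mathcal P(T,n_*)$ whose polytopes are the good pieces of level $L$. \hfill$\square$

\subsection*{A.6 Proof of Theorem 4: Compression}

(a) We find a set $A$ with $\mu(A)\ge1-\varepsilon$ on which at most $N$ neurons are flipped, and we let $K$ consist of these neurons. In the uniform case Lemma~3 provides $A$.

In general, use the notation of A.4 and put $\eta=(c\varepsilon/L)^{2d+2}$. Discard the null sets in $(*)$ and all cells of probability zero. Let $A$ consist of the remaining points $x$ such that, for every $\ell$, the cell of $x$ has $\kappa_\ell\le2D/\varepsilon$ and $\dep_\nu(x)\ge\eta$. By Markov's inequality applied to $\sum_\ell\kappa_\ell$, the first condition fails for some $\ell$ with probability at most $\varepsilon/2$. By Lemma~2 the same holds for the second.

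Put $n=2D/(\varepsilon\eta)$. By $(*)$ and induction, $A$ meets at most $(1+n)^{d(\ell-1)}$ cells of the layers before $\ell$. In each of them, at most $n$ neurons of layer $\ell$ are flipped on $A$. The total is at most $L(1+n)^p\le C_L(D/\varepsilon^{2d+3})^p$.

(b) Apply Lemma~5(b,c) with $\tau=C\varepsilon$, where $C$ is large enough that the error in~(c) exceeds $\varepsilon$, and with $n=\lfloor D/(C_0L\tau)\rfloor$. For $\varepsilon\le c_L$ we have $C_0\tau<1/2$ and $n\ge\max(1,c_LD/\varepsilon)$.

(c) The flip probabilities sum to at most $D$, which bounds $|K'|$. The probability that some neuron of $K\setminus K'$ is flipped is at most $N\cdot\varepsilon/N$. At every other point of $A$, all flipped neurons lie in $K'$. \hfill$\square$

\subsection*{A.7 Proof of Theorem 5: Learning Rate}

\paragraph{Upper bound.}
Put $\varepsilon=(D^p\log^{d+1}(2m)/m)^{1/(p+1)}$. We may assume $\varepsilon<1$. Take $T,n$ from Lemma~3, and minimize the training error over the classifiers given by $\mathcal P(T,n)$. One of them has error at most $\varepsilon$, so the expected minimum training error is at most $\varepsilon$.

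We use the relative deviation inequality~\cite{ast}. For a class with growth function $\Pi$, with probability at least $1-4\Pi(2m)e^{-m\alpha^2/4}$, every classifier satisfies $\mathrm{err}\le\widehat{\mathrm{err}}+\alpha\sqrt{\mathrm{err}}$. This implies $\mathrm{err}\le2\,\widehat{\mathrm{err}}+\alpha^2$. Choose $\alpha$ so that the failure probability is $1/m$. By~\eqref{eq:growth}, the expected error is at most
\[
2\varepsilon+\frac{CTn\log(2m)}m\le2\varepsilon+\frac{C_L(D/\varepsilon)^p\log^{d+1}(2m)}m\le C_L\varepsilon .
\]

\paragraph{Lower bound.}
Put $n=\lceil(Dm)^{1/(p+1)}\rceil\ge D$ and $\tau=D/(C_0Ln)\le1$. The hidden layers of Lemma~5(b) have mean distance at most $D$. Label the slabs by independent fair coins. A given slab contains a sample with probability at most $m\tau n^{-p}\le1/2$. If it contains none, its label is independent of the data. Every learner therefore has expected error at least a quarter of the total slab volume. This is at least $c\tau\ge c_L(D^p/m)^{1/(p+1)}$. \hfill$\square$

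\subsection*{A.8 Tools for the Constructions}

\paragraph{Available functions.}
Call a function \emph{available} if it is an affine combination of outputs of the layers built so far. In each new layer we include a copy $\relu(1+h)$ of every output $h\ge0$ of the preceding layer. Any available function can then be a pre-activation of the next layer. Copies are always active and do not affect the graph, so we ignore them below.

\paragraph{Regular networks.}
Call a network \emph{regular} if each set $\{z_i=0\}$ has dimension at most $d-1$, and any two of these sets meet in dimension at most $d-2$. Choose the biases one at a time, in the order of the layers. Regularity excludes only finitely many values at each step. Indeed, a piecewise affine function takes only finitely many values on those of its pieces where it is constant, and the same holds for its restrictions to the earlier zero sets.

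If two regions share a facet, every neuron on which they differ vanishes on that facet. In a regular network they therefore differ in exactly one neuron.

\paragraph{Paths give walks.}
In a regular network let $\Sigma$ be the set where at least two neurons vanish. Consider a polygonal path in the interior of $\Omega$ that misses $\Sigma$ and meets the zero sets in finitely many points, none an endpoint. Near a point where a neuron changes sign, only two patterns occur. Their regions are convex and cover a neighborhood of the point, so they share a facet. The path thus gives a walk in $G$ whose length is the number of sign changes.

Since $\dim\Sigma\le d-2$, almost every small translate of a polygonal path has these properties. So does a segment with endpoints off the zero sets on almost every open ray from a fixed point.

\subsection*{A.9 Proof of Lemma 4: Nested Corners}

\paragraph{Step 1: a model arrangement.}
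Write points of $\R^d$ as $(Y,\xi)\in\R^{d-1}\times\R$. A \emph{graph function} is a function $\varphi(Y,\xi)=\langle\alpha,Y\rangle+\beta-\xi$. Put
\[
k=\lfloor D/(16L)\rfloor,\qquad r=\lfloor k/d\rfloor+1,\qquad b=\lfloor n/d\rfloor .
\]
From $D\ge48d$ we get $b\ge12$ and $b\ge2r$. For $j=1,\dots,n$ consider the graph functions
\[
\varphi_j(Y,\xi)=Y_1j+\dots+Y_{d-1}j^{d-1}-j^d-\xi .
\]
Any $d$ of them have independent gradients, by the Vandermonde determinant. At the common zero of those with indices $j_1<\dots<j_d$, we have $\varphi_j=-\prod_i(j-j_i)$ for every $j$.

Take the first $\hi$ consecutive blocks of $b$ integers in $\{1,\dots,n\}$. If $d$ is odd, choose from the first block one index that is at most $r$. From each remaining block, choose two distinct indices that differ by at most $r$. Call the common zero of the chosen functions a \emph{selected vertex}. The number $s$ of selected vertices satisfies
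\[
s\ge(b/2)^{\lo}r^{\hi}\ge\max(c\Lambda,6^{\lo}).
\]

At a selected vertex exactly $d$ functions vanish. A function $\varphi_j$ is positive there exactly when $j$ lies strictly inside a chosen pair or, for odd $d$, below the single index. So at most $\hi(r-1)\le k$ functions are positive. Different selected vertices have different sets $\{j:\varphi_j\ge0\}$. All these properties survive small changes of the constant terms.

\paragraph{Step 2: sites and the first layer.}
We construct a regular network layer by layer. Let $G_\ell$ be the RTG of its first $\ell$ layers. A \emph{site} of level $\ell$ is a point $v$ in the interior of $Q$ with two properties.
\begin{enumerate}
\item[(S1)] The set $J_v$ of neurons of the first $\ell$ layers that vanish at $v$ consists of $d$ neurons of layer $\ell$. Their pre-activations are affine near $v$, with independent gradients.
\item[(S2)] Some available function $g_v\ge0$ on $\R^d$ has $v$ as its only zero.
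\end{enumerate}
Near $v$ the regions are $2^d$ orthants, at pairwise distance at most $d$. Let $R_v$ be the one in which all of $J_v$ is inactive. The function $g_v$ has finitely many affine pieces, and a nonnegative affine function attains its minimum on a closed polyhedron. Hence (S2) gives
\begin{equation}\label{eq:well}
g_v(x)\ge\gamma\min(1,|x-v|)\quad\text{for some }\gamma>0 .
\end{equation}

The first layer contains $4d$ auxiliary neurons, which make the following functions available:
\[
\tilde x_i=\relu(x_i+1)-\relu(x_i-2)-1,\qquad P(x)=\sum_i\big(\relu(-x_i)+\relu(x_i-1)\big).
\]
The vector $\tilde x$ is bounded and equals $x$ on $[-1,2]^d$. Outside that cube, $P\ge1$.

The first layer also contains the model arrangement. Choose a ball that contains all selected vertices and whose interior meets all $n$ hyperplanes, and rescale it into the interior of $Q$. Perturb the biases to obtain regularity. The selected vertices satisfy (S1). For (S2) take
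\[
g_v(x)=\sum_{j\in J_v}\big(2\relu(z_j(x))-z_j(\tilde x)\big)+MP(x).
\]
The sum equals $\sum_{j\in J_v}|z_j(x)|$ on $[-1,2]^d$ and is bounded below everywhere, so a large $M$ works. We have $s$ sites of level $1$.

\paragraph{Step 3: planting an arrangement at a site.}
Suppose $\ell$ layers and their sites are built. Around the sites $v$ of level $\ell$, choose disjoint closed balls $B_v$ in the interior of $Q$. Take them so small that no neuron outside $J_v$ vanishes in $B_v$. Also require that every region of $G_\ell$, and every facet defining an edge, has a relatively open part outside all the balls. This is possible because $d\ge2$.

On each orthant of $B_v$, the function $g_v$ is linear in $x-v$. Let $\sigma$ be the linear form with $g_v(x)=\sigma(x-v)$ on $R_v$. Choose a vector $e$ pointing from $v$ into the interior of $R_v$, with $\sigma(e)=1$. Choose a linear map $y:\R^d\to\R^{d-1}$ with kernel $\R e$.

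Given any $n$ graph functions $\varphi=\langle\alpha,Y\rangle+\beta-\xi$ and a small $\rho>0$, add to layer $\ell+1$ the neurons
\[
z_\varphi(x)=\rho+\rho^3\beta+\rho\langle\alpha,y(\tilde x-v)\rangle-g_v(x).
\]
On $\overline{R_v}\cap B_v$ we have
\begin{equation}\label{eq:chart}
z_\varphi=\rho^3\,\varphi\circ\Psi_v,\qquad\Psi_v(x)=\Big(\frac{y(x-v)}{\rho^2},\ \frac{\sigma(x-v)-\rho}{\rho^3}\Big),
\end{equation}
and $\Psi_v$ is an affine bijection. For all small $\rho$ the following hold.
\begin{enumerate}
\item[(i)] Each $z_\varphi$ is positive at $v$ and negative outside the interior of $B_v$. This follows from~\eqref{eq:well} and the boundedness of $\tilde x$.
\item[(ii)] Each $z_\varphi$ is strictly decreasing along every radius of $B_v$. Indeed, $g_v$ has slope at least $\gamma$ there, and the other terms have slope $O(\rho)$.
\item[(iii)] For any bounded set $Z$ fixed in advance, $\Psi_v^{-1}(Z)$ lies in the interior of $R_v\cap B_v$. Indeed, its points are $v+\rho e+O(\rho^2)$.
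\end{enumerate}
We then perturb the constants $\beta$ slightly to make the network regular. This preserves (i)--(iii).

\paragraph{Step 4: new sites.}
Plant the model arrangement at every site $v$ of level $\ell$. Let $w$ be the preimage under $\Psi_v$ of a selected vertex. By (i), (iii) and~\eqref{eq:chart}, it satisfies (S1) at level $\ell+1$. Put
\[
g_w=\sum_{j\in J_w}|z_j|+\sum_{j\in J_v}\relu(z_j).
\]
This is available because $|z_j|=2\relu(z_j)-z_j$. Suppose $g_w(x)=0$. The first sum and (i) force $x\in B_v$. The second sum then forces $x\in\overline{R_v}$. Now~\eqref{eq:chart} forces $x=w$. Thus (S2) holds, and by induction there are $s^\ell$ sites of level $\ell$.

In the last layer no new sites are needed, so we may plant any $n$ graph functions at each site. When $L=1$, we instead put the desired graph functions directly in the first layer, rescaled into $Q$.

\paragraph{Step 5: the diameter.}
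Identify each region of $G_\ell$ with its part where all newly planted neurons are inactive. By (i) and the choice of the balls, this makes $G_\ell$ a subgraph of $G_{\ell+1}$.

Every other region of $G_{\ell+1}$ lies in some ball $B_v$. From a generic point of it, move radially outward to the boundary of $B_v$. No old neuron changes sign. By (i) and (ii), each active new neuron changes sign once and no other new neuron does. The region is therefore within distance $n$ of an orthant at $v$, and within distance $n+d$ of $R_v$.

For a new site $w$, start the same path at a generic point of $R_w$ near $w$. At most $k$ new neurons are active there, and the path ends in $R_v$. So $\dist(R_w,R_v)\le k$. This includes the case $k=0$, in which $R_w=R_v$.

It follows that every node of $G_L$ is within distance $n+d+Lk$ of $G_1$. A segment crosses each first-layer hyperplane at most once, so $\diam(G_1)\le n+4d$. Hence
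\[
\diam(G_L)\le3n+6d+2Lk\le\tfrac34D+\tfrac18D+\tfrac18D=D .
\]

\paragraph{Step 6: the three assertions.}
For (a), use the model arrangement in the last layer too. At each of the $s^L$ final sites $w$, take the orthant in which all of $J_w$ is active. By Step~1 and (i), these regions have distinct patterns. All $ns^{L-1}$ neurons planted in the last layer take both signs.

For (b), let $Z$ be a set of $v_d(n-d-1)$ points shattered by one-hidden-layer networks with $n-d-1$ neurons. Choose one network for each labeling. After lowering its output bias slightly and perturbing its weights, we may assume that it is nonzero on $Z$ and that each pre-activation is a nonzero multiple of a graph function. Since $\relu(-\varphi)=\relu(\varphi)-\varphi$, the network is an affine function plus a linear combination of $n-d-1$ functions $\relu(\varphi)$.

For large $M$, the $d+1$ graph functions $M-\xi$, $M+1-\xi$ and $M+Y_i-\xi$ are positive on $Z$, and they span all affine functions. So every labeling of $Z$ is realized, with strict signs, by a linear combination of $n$ functions $\relu(\varphi)$.

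Choose $\rho$ small enough for all of these finitely many combinations. The sets $\Psi_v^{-1}(Z)$ at the $s^{L-1}$ sites of level $L-1$ are then fixed. At each site, plant the combination for the labeling desired there, and use its coefficients as output weights. By (i) the sites do not interact, and strict signs survive the perturbation of the biases. The union of these sets is therefore shattered.

For (c), plant $\varphi_j=j-\xi$ for $j=1,\dots,n$, and take $Z=\{(0,i-\frac12):1\le i\le n\}$. The matrix $(\relu(j-i+\frac12))_{i,j}$ is triangular with positive diagonal. Hence the output weights alone can produce arbitrary values on all the sets $\Psi_v^{-1}(Z)$. \hfill$\square$

\subsection*{A.10 Proof of Lemma 5: Nested Boxes}

\paragraph{Step 1: the network.}
For (a), let $y=x$ and let $U_0$ be a box in the interior of $Q$ with volume close to $1$. For (b) and (c), use the linear coordinates $y_i=x_i+\sum_jx_j$. Fix a box $U^*$ in these coordinates inside the interior of $Q$, and put $U_0=\tau^{1/d}U^*$. All boxes and axes below refer to the coordinates $y$. First-layer neurons $\relu(1+x_i)$, which are always active on $Q$, make $y$ available.

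The box $U_0$ has level $0$. Given a box $U$ of level $\ell<L$, choose $n$ disjoint closed intervals in the interior of each of its $d$ sides. Their lengths are between $(1-\theta)/n$ and $1/n$ times the side length, where $\theta>0$ is as small as we wish. The $n^d$ products of these intervals are the children of $U$. Enlarge the intervals slightly, keeping them disjoint and in the interiors of the sides. Write $W^+$ for the resulting enlargement of a child $W$, and put $U_0^+=U_0$.

To each of the $2dn$ endpoints $\beta$ of the unenlarged intervals, in coordinate $i$ say, we attach a neuron of layer $\ell+1$:
\[
z_{i,\beta}=y_i-\beta-M_U\pi_U .
\]
We call these the neurons of $U$. Here $\pi_{U_0}=0$, and for a child $W=\prod_i[\beta_i,\beta_i']$ of $U$ we define
\[
\pi_W=\pi_U+\sum_i\big(\relu(-z_{i,\beta_i})+\relu(z_{i,\beta_i'})\big).
\]
By induction, $\pi_W$ is available, is nonnegative, and vanishes exactly on $W$. On $U$ it equals the $\ell_1$ distance to $W$, so it is convex there. We choose $M_W$ so large that the neurons of $W$ are negative on $Q$ outside the interior of $W^+$, whatever their endpoints. The endpoints are then chosen so that the network is regular.

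\paragraph{Step 2: short paths.}
Let $R_0$ be the region in which all neurons of $U_0$ are active and the neurons of all other boxes are inactive. It contains the points of $Q$ near $(1,\dots,1)$. We show that every region is within distance $CLn$ of $R_0$.

Let $x\in U_0$ be generic. Let $U$ be the deepest box of level less than $L$ with $x\in U^+$. If $U$ has level less than $L-1$, then $x$ lies in no enlarged child of $U$. These children form a product set, so some coordinate $y_i(x)$ avoids all the enlarged intervals chosen in the $i$th side of $U$. If $U$ has level $L-1$, take any $i$.

Move parallel to an axis $i'\ne i$ until just outside $U^+$. Along this segment only the neurons of $U$ and of its parent can change sign. Those of the parent are affine, and those of $U$ are concave. So there are at most $6dn$ sign changes.

If $U\ne U_0$, the new point lies in the parent, and its coordinate $y_{i'}$ avoids all the enlarged intervals of the parent. We can therefore repeat the move with the parent in place of $U$. After at most $L$ moves we are outside $U_0$.

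A point of $Q\setminus U_0$ lies in an open halfspace disjoint from $U_0$, and this halfspace contains a vertex of $Q$. Go straight to a point near that vertex. Then follow at most $d$ edges of $Q$, slightly inside $Q$, to a point near $(1,\dots,1)$. These segments avoid $U_0$, so each has at most $2dn$ sign changes. By A.8, $\diam(G)\le CLn$.

\paragraph{Step 3: assertion (a).}
Each box of level $L$ is, up to its boundary, a separate region, because the pattern of layer $\ell$ identifies the box of level $\ell$ within its parent. Each of these regions has volume at most $n^{-dL}$. Their total volume is at least $(1-\theta)^{dL}\vol U_0$, which can be made arbitrarily close to $1$. Hence $\mathcal H_\mu(G)\ge dL\log n-1$.

\paragraph{Step 4: assertion (b).}
All coordinates $y_i$ are at most $(d+1)\tau^{1/d}$ on $U_0$. So every $x\in Q$ with $\sum_jx_j>(d+1)\tau^{1/d}$ lies in $R_0$. For large enough $C_0$, this gives $\vol R_0\ge1-C_0\tau$ and, with Step~2, $\md_\mu(G)\le C_0Ln\tau$.

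For each box $U$ of level $L-1$ and each of the $n$ intervals $[\beta,\beta']$ chosen in its first side, take the slab $U\cap\{\beta<y_1<\beta'\}$. There are $n^{d(L-1)+1}=n^p$ slabs. For small $\theta$ their volumes lie in the stated range.

On $U$, the last layer contains the functions $\relu(y_1-\beta)$ for all $2n$ endpoints in the first coordinate. A linear combination of them interpolates the value $0$ at each left endpoint and a prescribed value $\pm1$ at each right endpoint. It has the prescribed sign throughout each slab of $U$, and it vanishes on the other boxes of level $L-1$. Summing these combinations realizes any labeling.

\paragraph{Step 5: assertion (c).}
Since $\vol R_0>1/2$, the base pattern is that of $R_0$. Let $h_j$ and $h_j^K$ be the last-layer outputs of $f$ and $f_K$, and let $\omega_j$ be the output weights. Then
\[
f-f_K=\sum_j\omega_j(h_j-h_j^K).
\]
There are finitely many sets $K$. For each, $Q$ splits into finitely many polytopes on which all the differences $h_j-h_j^K$ are affine. Choose $\omega$ outside finitely many proper subspaces, so that the sum is a nonzero affine function on every polytope where some difference is nonzero. Then $f\ne f_K$ at almost every point where some $h_j\ne h_j^K$.

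Assign to each slab the neuron of its left endpoint if $L\ge2$, and the neuron of its right endpoint if $L=1$. Suppose this neuron $j$ is not in $K$. If $L\ge2$, then $h_j^K=0<h_j$ on the slab. If $L=1$, then $h_j^K=z_j<0=h_j$ on the slab. Distinct slabs have distinct neurons. So if $|K|\le n^p/2$, then $f\ne f_K$ almost everywhere on at least half of the slabs, and these have total volume at least $c\tau$. \hfill$\square$

\end{document}
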